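\documentclass[onecolumn, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\D}{\mathbf{D}_{KL}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Gaussian Channel Simulation with Finitely Many Dithers:\\ The Optimal Divergence Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gaussian channel simulation, an encoder observes $X\in\R^n$ and sends a message from which a decoder samples $X+G$, with $G$ standard normal. Rotated dithered quantization does this with KL divergence $O(n^{-1})$, using a continuous shared rotation and dither. We find the optimal divergence exponent when the terminals share only $R\ge0$ nats of randomness per dimension, and the variable-length message may exceed the mutual information by $\Delta>0$ nats per dimension on every source of finite second moment. An explicit function $\rho(\Delta,R)$ separates three regimes. The best divergence grows at least linearly for $\rho<0$, equals $(1-\rho^2)^{n/2}e^{o(n)}$ for $0\le\rho<1$, and is zero for $\rho\ge1$. We also solve the problem for a white Gaussian source of any fixed variance, where the two phase boundaries were known. The schemes attaining the exponent use very large tables. For $\rho>1$, exact simulation takes $O(n)$ expected real operations, apart from entropy coding.
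\end{abstract}

\section{Introduction}
In channel simulation, an encoder that holds $X$ describes it just well enough for a decoder to draw a sample from a prescribed law $P_{Y|X}$. The additive Gaussian channel is a central case, because it appears both in learned compression \cite{agustsson} and in private federated learning \cite{hasircioglu}. A simulator is judged by the length of its message, by the accuracy of its output law, and by the amount of randomness that the two terminals must share.

With unlimited common randomness, every channel can be simulated exactly at a cost within a logarithmic term of $I(X;Y)$ \cite{sfrl}; see \cite{hill} for a recent refinement. For additive noise, structured schemes are built from subtractive dithering \cite{ziv,zamir}, with a random step size producing Gaussian error \cite{agustsson,hegazy}. Kobus, Theis and G\"und\"uz \cite{ktg} rotate a dithered lattice at random and perturb the reconstruction. They obtain KL divergence $O(n^{-1})$, and their bound on the excess over the mutual information ranges from $0.255$ bits per dimension for the integer lattice to $0.084$ for the Leech lattice. Ling and Li \cite{rsuq} apply rejection sampling to a sequence of dithers, which is exact and within one nat of the optimal length at high resolution. All of these dithered schemes share continuous random variables.

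Cuff \cite{cuff} and Bennett et al.\ \cite{bennett} found the trade-off between communication and a finite rate of common randomness when the total variation error must vanish. Yu and Tan \cite{yutan} treated Gaussian sources and gave an achievable region for exact simulation, which Yu \cite{yu} recently proved optimal. The exact region is strictly smaller than the approximate one. These results concern one known memoryless source, and they do not determine the best accuracy between the two regions. Exact error exponents are known for simulation with unlimited common randomness \cite{oufkir} and for soft covering by random codebooks \cite{yagli}. Neither gives a lower bound for arbitrary simulators that depends on the amount of shared randomness.

This paper determines that accuracy, to first order in the exponent, for the Gaussian channel. We keep the setting of \cite{ktg}, in which one simulator serves every source. Our contributions are the following.
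\begin{itemize}
\item For every positive excess rate and every rate of common randomness, we find the optimal exponent of the KL divergence with variable-length messages (Theorem~\ref{thm:main}). It is attained by dithered quantization with a finite table of dithers.
\item The divergence is zero above an explicit finite rate. For example, $2.05$ shared bits per dimension give exact simulation on every input at the smallest excess bound of \cite{ktg}. Strictly above the threshold, this takes linear expected time in a real-arithmetic model, not counting entropy coding (Corollary~\ref{cor:linear}).
\item We find the optimal exponent for a white Gaussian source of any variance (Theorem~\ref{thm:gauss}). It rises from zero on the boundary of Cuff's region to infinity on the boundary of the region of Yu and Tan.
\end{itemize}

\textbf{Notation.} Logarithms are natural, $a_+=\max\{a,0\}$, and $|x|$ is the Euclidean norm. We write $\lfloor\cdot\rceil$ for coordinatewise rounding, $H$ for entropy and $h$ for differential entropy. The density of $\mathcal N(0,vI_n)$ is $\varphi_v$, with $\varphi=\varphi_1$, and $\psi$ is the scalar standard normal density. The vector $G\sim\varphi$ is independent of $X$.

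\section{Dithered Quantization with Finite Common Randomness}
The dithered quantizer with lattice $\ell\Z^n$ and dither $V$ maps $x$ to
\begin{equation}\label{eq:dither}
\ell\lfloor (x-V)/\ell\rceil+V,
\end{equation}
the nearest point of $V+\ell\Z^n$. If $V$ is uniform on $[0,\ell)^n$, the error is uniform on a cube for every $x$. Sharing such a $V$ takes infinitely many bits. The following definition charges for them.

\begin{definition}\label{def:sim}
A \emph{simulator} in dimension $n$ has a discrete seed $K$, independent of the input. Its encoder maps $(x,K)$ to a message $M$ in a countable set, and its decoder maps $(M,K)$ to $Y\in\R^n$. Both may use private randomness. The \emph{divergence} of the simulator is
\[
\varepsilon_n=\sup_{x\in\R^n}\D\big(P_{Y|X=x}\,\|\,\mathcal N(x,I_n)\big).
\]
A sequence of simulators has \emph{rates} $(\Delta,R)$ if
\begin{equation}\label{eq:rates}
\limsup_{n\to\infty}\frac1n\sup_X\big[H(M|K)-I(X;X+G)\big]\le\Delta,
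\qquad \limsup_{n\to\infty}\frac{H(K)}n\le R,
\end{equation}
where $X$ ranges over all random vectors in $\R^n$ with finite second moment.
\end{definition}

The bracket in \eqref{eq:rates} is the excess information. We measure it against the target channel, whereas \cite{ktg} uses the simulated one; the two agree for exact simulators. When the error is independent of the input, $\varepsilon_n$ is the divergence bounded in \cite{ktg}.

\begin{theorem}\label{thm:main}
Let $\Delta>0$ and $R\ge0$, and put
\begin{equation}\label{eq:rho}
\alpha=\max\{e^{-2\Delta},\tfrac12\},\qquad t=\sqrt{\alpha(1-\alpha)},\qquad \rho=\frac{\Delta+R+\log t}{t}.
\end{equation}
Among sequences of simulators with rates $(\Delta,R)$, the following hold.
\begin{enumerate}
\item[(a)] If $\rho<0$, every sequence has $\liminf\varepsilon_n/n>0$.
\item[(b)] If $0\le\rho<1$, every sequence has $\varepsilon_n\ge(1-\rho^2)^{n/2}e^{-o(n)}$, and some sequence has $\varepsilon_n\le(1-\rho^2)^{n/2}e^{-\sqrt n/4}$ for all large $n$.
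\item[(c)] If $\rho\ge1$, some sequence has $\varepsilon_n=0$ for all large $n$.
\end{enumerate}
The sequences constructed for (b) and (c) have seeds uniform on $\lfloor e^{nR}\rfloor$ values.
\end{theorem}

Table~\ref{tab} evaluates the two thresholds. Sections~\ref{sec:outline}--\ref{sec:excess} prove the upper bounds on $\varepsilon_n$, and Section~\ref{sec:converse} proves the lower bounds.

\begin{table}[h]
\centering
\caption{Common randomness required at a given excess, in bits per dimension (rounded). The first three values of the excess are the bounds of \cite{ktg} for the named lattices.}
\label{tab}
\begin{tabular}{l|c|c}
Excess & Vanishing divergence ($\rho=0$) & Zero divergence ($\rho=1$)\\ \hline
$0.25461$ (integer) & $0.875$ & $1.534$\\
$0.14597$ ($E_8$) & $1.224$ & $1.782$\\
$0.08389$ (Leech) & $1.594$ & $2.045$\\
$0.01$ & $3.091$ & $3.259$
\end{tabular}
\end{table}

\section{Outline of the scheme}\label{sec:outline}
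As in \cite{ktg}, the noise is the sum of a quantization error and a perturbation added by the decoder. With finitely many dithers, the output density is a finite sum of bumps. We use enough dithers that this sum can exceed the Gaussian density only far from the input. The output lands there only if the two parts of the noise point in similar directions, and the probability of this event gives the exponent.

Several ingredients are known. Selection among dithers appears in \cite{theis,rsuq}, and selection by likelihood in \cite{cuff}. A rarely used branch that supplies missing probability mass is the mixture decomposition of \cite{kumar,yutan}. Yu and Tan combine it with truncation, discretization and the dyadic decomposition of \cite{dyadic}, and they identify overshoot at atypical pairs as the obstacle to exactness. Our construction controls the mass of that overshoot, for all inputs and sources at once.

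In Sections~\ref{sec:outline}--\ref{sec:excess}, the parameters are $\alpha\in(0,1)$, $\beta=1-\alpha$, $\rho_0\in[0,1]$ and an integer $1\le N\le e^{n^2}$. The seed is uniform on $\{1,\dots,N\}$. The dimension exceeds an absolute constant, and $C$ denotes absolute constants. Put
\[
\eta=n^{-2},\qquad\delta=n^{-4},\qquad\kappa=(1-\rho_0^2)^{(n-1)/2}.
\]
Let $\mathcal C(z)=z+\delta[-\frac12,\frac12)^n$, and let $\bar x$ be the point of the grid $\delta\Z^n$ with $x\in\mathcal C(\bar x)$.

\subsection{Splitting the noise}
Let $Z_1\sim\varphi_\alpha$ and $Z_2\sim\varphi_\beta$ be independent, so that $Z_1+Z_2\sim\varphi$. The shell indices $\lfloor|Z_1|^2/(2\alpha)\rfloor$ and $\lfloor|Z_2|^2/(2\beta)\rfloor$ have the same law $(p_i)$. Let $\mathcal T$ be the set of pairs $\tau=(i,j)$ with $i,j<2n$ and $p_i,p_j\ge\eta/(2n)$. Since $\PP\{|G|^2\ge4n\}\le\eta$,
\[
|\mathcal T|\le4n^2,\qquad\sum_{\tau\in\mathcal T}p_ip_j\ge1-4\eta .
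\]
Let $a_i$ and $b_j$ be the densities of $Z_1$ and $Z_2$ conditioned on shells $i$ and $j$. They are rotationally invariant, and vanish outside the balls of radii $r_i=\sqrt{2\alpha(i+1)}$ and $s_j=\sqrt{2\beta(j+1)}$, where $r_i+s_j\le\sqrt{8n}$. Their suprema are
\begin{equation}\label{eq:sup}
\|a_i\|_\infty=(2\pi\alpha)^{-n/2}e^{-i}/p_i,\qquad
\|b_j\|_\infty=(2\pi\beta)^{-n/2}e^{-j}/p_j.
\end{equation}
Define
\[
\bar b_j(z)=\int_{\mathcal C(z)}b_j,\qquad
\Pi_\tau(z)=\int a_i(u)\,\bar b_j(z-u)\,du,\qquad
\Pi(z)=\int_{\mathcal C(z)}\varphi .
\]
Conditioning $Z_1+Z_2$ on the two shell indices gives
\begin{equation}\label{eq:mix}
\sum_{\tau\in\mathcal T}p_ip_j\,\Pi_\tau(z)\le\Pi(z).
\end{equation}
Finally, put
\[
d_\tau^2=r_i^2+s_j^2+2\rho_0r_is_j,\qquad c_\tau=(2\pi)^{-n/2}e^{-d_\tau^2/2}.
\]
The ball of radius $d_\tau$ supports $a_i$, and its volume is at most $1/c_\tau$ because $\varphi\ge c_\tau$ on it. Hence $\|a_i\|_\infty\ge c_\tau$.

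\subsection{Tables of dithers}
We use the lattice $n\Z^n$. For each $\tau\in\mathcal T$ and each seed value $k$, draw
\[
T_\tau=\left\lceil n^{n+10}\,\|a_i\|_\infty\max\left\{1,\frac{\|b_j\|_\infty}{Nc_\tau}\right\}\right\rceil
\]
dithers independently and uniformly from $[0,n)^n$. Let $\mathcal W_{\tau,k}$ be the union of the corresponding cosets $V+n\Z^n$, which are almost surely disjoint. It has $\lambda_\tau=T_\tau/n^n$ points per unit volume.

\begin{proposition}\label{prop:table}
With probability at least $1/2$, the following hold for all $\tau\in\mathcal T$, all $k$, and all grid points $\bar x,\bar y,z$ with $|z|\le d_\tau+\delta\sqrt n$:
\begin{align}
\sum_{w\in\mathcal W_{\tau,k}}a_i(w-\bar x)&\ge(1-\eta)\lambda_\tau,\label{eq:T1}\\
\frac1N\sum_{k=1}^N\sum_{w\in\mathcal W_{\tau,k}}\bar b_j(\bar y-w)&\le2\lambda_\tau\delta^n,\label{eq:T2}\\
\frac1N\sum_{k=1}^N\sum_{w\in\mathcal W_{\tau,k}}a_i(w-\bar x)\,\bar b_j(\bar x+z-w)&\le(1+\eta)\lambda_\tau\big(\Pi_\tau(z)+\eta\Pi(z)\big).\label{eq:T3}
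\end{align}
\end{proposition}

\begin{proof}
Each coset contributes at most one nonzero term to each sum, since $a_i$ and $\bar b_j$ are supported in balls of radius less than $n/2$. For a uniform dither, $\E\sum_{w\in V+n\Z^n}f(w)=n^{-n}\int f$. The three left sides therefore have means $\lambda_\tau$, $\lambda_\tau\delta^n$ and $\lambda_\tau\Pi_\tau(z)$.

We use the Chernoff bounds for a sum $\Sigma$ of independent variables in $[0,B]$. For $0<\theta\le1$ and $\mu\ge\E\Sigma$,
\[
\PP\{\Sigma<(1-\theta)\E\Sigma\}\le e^{-\theta^2\E\Sigma/(2B)},\qquad
\PP\{\Sigma>(1+\theta)\mu\}\le e^{-\theta^2\mu/(3B)}.
\]
In \eqref{eq:T1}, $B=\|a_i\|_\infty$ and $\E\Sigma/B\ge n^{10}$. In \eqref{eq:T2}, $B=\delta^n\|b_j\|_\infty/N$, and $\E\Sigma/B\ge n^{10}$ because $\|a_i\|_\infty\ge c_\tau$. In \eqref{eq:T3}, take $B=\delta^n\|a_i\|_\infty\|b_j\|_\infty/N$ and $\mu=\lambda_\tau(\Pi_\tau(z)+\eta\Pi(z))$. The restriction on $z$ gives $\Pi(z)\ge\delta^nc_\tau/2$, so $\mu/B\ge\eta n^{10}/2$.

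Each inequality thus fails with probability at most $e^{-n^4/6}$. By periodicity, only $n^{5n}$ values of $\bar x$ or $\bar y$ matter, and $z$ takes at most $n^{5n}$ values. There are $e^{O(n^2)}$ inequalities in all, and a union bound applies.
\end{proof}

We fix such a table. It is a deterministic part of the simulator.

\subsection{Distribution matching with repair}
We need one device to undo the rounding of the input. For $x\in\R$, let $J_0(x)$ be the scalar grid cell containing $x$, and let $J_l(x)$ be the half of $J_{l-1}(x)$ containing $x$. Put
\[
g_l(x,y)=\inf_{u\in J_l(x)}\psi(y-u),\qquad g_{-1}=0.
\]
These functions increase to $\psi(y-x)$. The mass $m_l=\int g_l(x,y)\,dy=\PP\{|G_1|\ge\delta2^{-l-1}\}$ does not depend on $x$. A \emph{level} is a random integer $L\ge0$ with $\PP\{L\le l\}=m_l$, so $\PP\{L>l\}\le\delta2^{-l}$. For vectors, let $g(x,y)=\prod_{k=1}^n g_0(x_k,y_k)$. This function has mass $m_0^n\ge1-n\delta$ and depends on $x$ only through $\bar x$.

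The encoder privately chooses one of the following modes, independently of $(x,K)$, and names it in the message.
\begin{itemize}
\item \emph{Quantizing mode} $\tau=(i,j)\in\mathcal T$ has probability $q_\tau=(1-6\eta)p_ip_j$. The encoder applies \eqref{eq:dither} to $\bar x$ with each dither of $\mathcal W_{\tau,K}$. It selects one result $w$ with probability proportional to $a_i(w-\bar x)$ and sends it. The decoder draws $Z\sim b_j$ and outputs a uniform point of the grid cell containing $w+Z$.
\item \emph{Refinement} has probability $1-m_0^n$. The encoder draws independent levels $L_1,\dots,L_n$, conditioned on not all being zero. It sends $\bar x$ and, for each $k$, the $L_k$ bits that identify $J_{L_k}(x_k)$. The decoder draws the $Y_k$ independently, with densities proportional to $(g_{L_k}-g_{L_k-1})(x_k,\cdot)$.
\item \emph{Repair} has the remaining probability $q_0=m_0^n-\sum_\tau q_\tau\ge5\eta$. Let $S(x,y)$ be the total contribution of the quantizing modes to the output density, averaged over the seed. It depends on $x$ only through $\bar x$. The encoder sends $\bar x$, and the decoder samples from the density proportional to $(g-S)_+(x,\cdot)$.
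\end{itemize}
Refinement and repair together have probability $q\le10\eta$.

\section{KL-divergence analysis}\label{sec:kl}
If $\Theta$ is uniform on the unit sphere of $\R^m$, with $m\ge2$, then
\begin{equation}\label{eq:cap}
\PP\{|\Theta_1|>s\}\le(1-s^2)_+^{(m-1)/2},\qquad s\ge0.
\end{equation}
Indeed, $1-\Theta_1^2$ has density proportional to $v^{(m-3)/2}(1-v)^{-1/2}$ on $(0,1)$. For $s<1$, substitute $v=(1-s^2)v'$ in its integral over $(0,1-s^2)$ and use that $(1-v)^{-1/2}$ is increasing.

\begin{proposition}\label{prop:kl}
The simulator has $\varepsilon_n\le C\kappa n\log n$. For every $x$, its output law is within total variation distance $\kappa$ of $\mathcal N(x,I_n)$. In particular, it is exact when $\rho_0=1$.
\end{proposition}

\begin{proof}
Fix $x$ and write $\phi(y)=\varphi(y-x)$. In a quantizing mode let $U=w-\bar x$, and call the outcome \emph{aligned} if $\ip UZ>\rho_0|U||Z|$. Write $S=S_0+S_1$, where $S_1$ is the contribution of aligned outcomes. Given $\tau$ and $w$, the direction of $Z$ is uniform, so $\int S_1\le\kappa$ by \eqref{eq:cap}.

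We claim that $S_0\le g$. An outcome that is not aligned has $|U+Z|\le d_\tau$, so $z=\bar y-\bar x$ satisfies $|z|\le d_\tau+\delta\sqrt n\le3\sqrt n$. By \eqref{eq:T1}, \eqref{eq:T3} and \eqref{eq:mix},
\[
\delta^nS_0(x,y)\le(1-6\eta)\frac{(1+\eta)^2}{1-\eta}\,\Pi(z)\le(1-2\eta)\Pi(z).
\]
For $|z|\le3\sqrt n$, comparing Gaussian exponents gives $\Pi(z)\le\delta^ne^{5n\delta}g(x,y)$. Since $5n\delta\le2\eta$, the claim follows.

Let $f=(S-g)_+$ and $\omega=\int f$. Then $f\le S_1$ and $\omega\le\kappa$. Since $q_0=\int(g-S)$, we have $\int(g-S)_+=q_0+\omega$. Summing over all nonzero level vectors shows that refinement contributes exactly $\phi-g$. The output density is therefore
\begin{equation}\label{eq:output}
p=S+(\phi-g)+\frac{q_0}{q_0+\omega}(g-S)_+\le\phi+f.
\end{equation}
This proves the total variation bound. Moreover, $f\le\delta^{-n}$, and $f$ vanishes unless $|y-x|\le3\sqrt n$. Thus $\log(1+f/\phi)\le Cn\log n$, and
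\[
\D(p\|\phi)\le\int(\phi+f)\log(1+f/\phi)\le\omega+C\omega n\log n.\qedhere
\]
\end{proof}

\section{Excess information analysis}\label{sec:excess}
Put $F=\frac12\log\frac1\beta+\rho_0\sqrt{\alpha\beta}$. From \eqref{eq:sup} and $r_is_j\le\sqrt{\alpha\beta}\,(i+j+2)$,
\begin{align*}
\log\|a_i\|_\infty&\le-\tfrac n2\log(2\pi\alpha)-i+C\log n,\\
\log(\|b_j\|_\infty/c_\tau)&\le\tfrac n2\log\tfrac1\beta+\alpha(i-j)+\rho_0\sqrt{\alpha\beta}\,(i+j)+C\log n.
\end{align*}
The ceiling in $T_\tau$ costs at most a factor of two, because $n^n\|a_i\|_\infty\ge1$. Hence
\begin{equation}\label{eq:lambda}
\log\lambda_\tau\le-\tfrac n2\log(2\pi e\alpha)+(nF-\log N)_++\xi_\tau,
\qquad\sum_\tau q_\tau\xi_\tau\le C\sqrt n,
\end{equation}
where $\xi_\tau=C(|i-\frac n2|+|j-\frac n2|+\log n)$. The last bound holds because $|G|^2$ has variance $2n$.

We also need a crude bound for rare events. If $A\in\delta\Z^n$ is random and $\mathcal E$ is an event, comparison with the law proportional to $e^{-\|z\|_1/n}$ on the grid gives
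\begin{equation}\label{eq:rare}
\PP(\mathcal E)\,H(A|\mathcal E)\le\PP(\mathcal E)\,n\log(1+2n/\delta)+\E\|A\|_1/n.
\end{equation}

\begin{proposition}\label{prop:excess}
For every $X$ with finite second moment,
\[
H(M|K)-I(X;X+G)\le\frac n2\log\frac1\alpha+(nF-\log N)_++C\sqrt n+C\kappa n\log n.
\]
\end{proposition}

\begin{proof}
Let $Y'=X+G$. The quantity $H(\bar Y')+n\log\delta-h(Y')$ is the divergence of the density of $Y'$ from its average over grid cells. By convexity, it is at most the supremum of the same divergence over deterministic inputs. Within the cell of $y$, the function $\log\varphi(\cdot-x)$ is at least $\log\varphi(y-x)-\delta\sqrt n|y-x|-n\delta^2/2$. The divergence is thus at most $2n\delta$, and
\begin{equation}\label{eq:disc}
H(\bar Y')\le h(X+G)-n\log\delta+1.
\end{equation}

Consider a quantizing mode $\tau$. By \eqref{eq:T2}, for each $\bar y$ the numbers $\bar b_j(\bar y-w)/(2N\lambda_\tau\delta^n)$ sum to at most one over the pairs $(k,w)$. Using them to code $(K,M)$ given $\bar Y$ yields
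\[
H(K,M|\bar Y,\tau)\le H(\bar Y|K,M,\tau)+\log(2N\lambda_\tau\delta^n).
\]
Add $I(K,M;\bar Y|\tau)$ to both sides and subtract $H(K|\tau)=\log N$ to get
\begin{equation}\label{eq:mode}
H(M|K,\tau)\le H(\bar Y|\tau)+\log(2\lambda_\tau\delta^n).
\end{equation}

Let $\mathcal Q$ be the event that the mode is a quantizing one. It is independent of $X$. Given $\mathcal Q$ and $X=x$, the output density $S/(1-q)$ and the target density both dominate $S_0$, whose mass is at least $1-q-\kappa$. Given $\mathcal Q$, we can therefore couple $Y$ and $Y'$ over the same $X$ so that they differ with probability at most $q+\kappa$. Since $|Y-X|\le3\sqrt n$, we have $\E\|\bar Y-\bar Y'\|_1\le Cn$ in this coupling. Apply \eqref{eq:rare} to $\bar Y-\bar Y'$ on the event that it is nonzero, and to $\bar X-\bar Y'$ on the sure event. This gives
\begin{equation}\label{eq:compare}
H(\bar Y|\mathcal Q)\le H(\bar Y')+C(q+\kappa)n\log n+C,\qquad
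H(\bar X)\le H(\bar Y')+Cn\log n.
\end{equation}

The other two modes send $\bar X$. A refinement string of length $L_k$ has a prefix-free description of $2L_k+1$ bits, so these strings add at most $n^2\delta+4n\delta\le1$ bit on average. Naming the mode costs at most $\log(4n^2+2)$. By \eqref{eq:mode},
\[
H(M|K)\le(1-q)H(\bar Y|\mathcal Q)+qH(\bar X)+\sum_\tau q_\tau\log(2\lambda_\tau\delta^n)+C\log n.
\]
Now use \eqref{eq:compare}, \eqref{eq:disc} and $q\le10n^{-2}$:
\[
H(M|K)\le h(X+G)+\sum_\tau q_\tau\log\lambda_\tau+C\log n+C\kappa n\log n.
\]
The result follows from \eqref{eq:lambda} and $h(X+G)=I(X;X+G)+\frac n2\log(2\pi e)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take $\alpha$ from \eqref{eq:rho}, $N=\lfloor e^{nR}\rfloor$ and $\rho_0=\min\{1,\rho+n^{-1/4}\}$. If $\rho\ge1$, then $\kappa=0$. If $0\le\rho<1$, then $1-\rho_0^2\le(1-\rho^2)(1-n^{-1/2})$, so
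\[
\kappa\le(1-\rho^2)^{(n-1)/2}e^{-(n-1)/(2\sqrt n)}.
\]
Proposition~\ref{prop:kl} gives the stated divergence. By Proposition~\ref{prop:excess}, the limiting excess per dimension is at most
\[
\max\big\{\tfrac12\log\tfrac1\alpha,\ -\log t+\min\{\rho,1\}\,t-R\big\}\le\Delta.\qedhere
\]
\end{proof}

The tables have $n^{O(n)}$ entries at fixed rates. An exact simulator, however, can be run on blocks of a fixed length without accumulating error.

\begin{corollary}\label{cor:linear}
If $\rho>1$ in \eqref{eq:rho}, there are exact simulators with rates $(\Delta,R)$ whose encoder and decoder use $O(n)$ expected operations on every input. Real arithmetic, comparison, rounding, exponentiation, and uniform or Gaussian sampling have unit cost, and entropy coding of $M$ is not counted. The algorithms store finitely many real constants. These and the implied constant depend only on $(\Delta,R)$.
\end{corollary}

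The proof is in the Appendix.

\section{Gaussian sources}\label{sec:gauss}
For a Gaussian source of finite variance, the quantization error has a predictable component along the selected point $w$. The decoder can keep its perturbation almost orthogonal to $w$, which makes alignment less likely.

For $\sigma^2>0$ and $\Delta>0$, define
\begin{equation}\label{eq:tsigma}
\begin{gathered}
\Delta_\sigma=\Delta+\tfrac12\log(1+\sigma^{-2}),\qquad A(\alpha)=\frac{\sigma^2\alpha}{\sigma^2+\alpha},\\
t_\sigma=\max\Big\{\sqrt{A(\alpha)(1-\alpha)}:\ 0<\alpha<1,\ A(\alpha)\ge e^{-2\Delta_\sigma}\Big\}.
\end{gathered}
\end{equation}
The maximum exists and lies in $(0,\frac12]$, since $A(1)>e^{-2\Delta_\sigma}$ and $A(\alpha)\le\alpha$.

\begin{theorem}\label{thm:gauss}
Fix $\sigma^2>0$, $\Delta>0$ and $R\ge0$, and impose \eqref{eq:rates} only for $X\sim\mathcal N(0,\sigma^2I_n)$. Then statements (a)--(c) of Theorem~\ref{thm:main} hold with
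\[
\rho=\frac{\Delta_\sigma+R+\log t_\sigma}{t_\sigma}.
\]
The lower bounds hold even for the divergence averaged over $X$.
\end{theorem}

For this source, $\rho\ge0$ describes the Gaussian case of Cuff's region, and $\rho\ge1$ is the exact region of \cite{yutan,yu}. The new content is the exponent in (b).

\begin{proof}[Proof of the upper bounds]
Constants may now depend on $\sigma,\Delta,R$. Let $\alpha$ attain the maximum in \eqref{eq:tsigma}, and put
\[
\gamma=\sqrt{\sigma^2/(\sigma^2+\alpha)},\qquad\rho_*=\min\{\rho,1\},\qquad\zeta=n^{-1/4},\qquad\rho_0=\gamma\rho_*+3\zeta.
\]
Then $t_\sigma=\gamma\sqrt{\alpha\beta}$, and $\rho_0<1$ for large $n$. Start from the simulator of Section~\ref{sec:outline} with $N=\lfloor e^{nR}\rfloor$. Its $\kappa$ is smaller than any power of $1/n$.

Let $\mathcal B=\{w:|w|^2\le n(\sigma^2+\alpha)(1+\zeta)\}$, and let $\nu_{\tau,k}$ be the number of points of $\mathcal W_{\tau,k}$ in $\mathcal B$. By Markov's inequality, a random table satisfies
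\begin{equation}\label{eq:count}
\frac1N\sum_k\nu_{\tau,k}\le16n^2\lambda_\tau\vol(\mathcal B)\quad\text{for all }\tau
\end{equation}
with probability at least $3/4$. We choose a table satisfying both \eqref{eq:count} and Proposition~\ref{prop:table}.

\emph{Modification.} After selecting $w$, the encoder switches to repair unless $w\in\mathcal B\setminus\{0\}$ and the component $U^\perp$ of $U=w-\bar x$ orthogonal to $w$ satisfies $|U^\perp|\le(\gamma+\zeta)|U|$. Independently, it also switches with probability $\PP\{|\Theta_1|>\zeta\}$, where $\Theta$ is uniform on the unit sphere of $\R^n$. In a quantizing mode, the decoder now draws $Z\sim b_j$ conditioned on $|\ip Zw|\le\zeta|Z||w|$. Repair uses $(g-S')_+$, where $S'$ is the new contribution of the quantizing modes. This still depends on $x$ only through $\bar x$.

\emph{Divergence.} The independent switch cancels the normalization of the decoder's conditional law. The new measure of $(\tau,K,w,Z)$ on the quantizing modes is thus a restriction of the old one. In particular, outcomes that are not aligned still contribute at most $g$. If $\vartheta$ is the angle between $U^\perp$ and $Z^\perp$, then
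\[
\frac{\ip UZ}{|U||Z|}\le\zeta+(\gamma+\zeta)|\cos\vartheta|\le2\zeta+\gamma|\cos\vartheta|.
\]
Alignment therefore requires $U^\perp\ne0$ and $|\cos\vartheta|>\rho_*+\zeta$. The direction of $Z^\perp$ is uniform in $w^\perp$, so by \eqref{eq:cap} aligned outcomes have mass at most
\[
\kappa'=\big(1-(\rho_*+\zeta)^2\big)_+^{(n-2)/2}.
\]
The probability of repair is now $\int(g-S')$. Hence \eqref{eq:output} holds with $S'$ and this probability in place of $S$ and $q_0$, and $\varepsilon_n\le C\kappa'n\log n$. This is zero if $\rho\ge1$. Otherwise it is at most $(1-\rho^2)^{n/2}e^{-\sqrt n/4}$ for large $n$.

\emph{Probability of switching.} The choice of $w$ is unchanged, so we may analyze it in the unmodified simulator. In its quantizing modes, outside an event of probability $O(n^{-1/3})$, each of
\[
|X|^2-n\sigma^2,\qquad|U|^2-n\alpha,\qquad\ip ZX,\qquad\ip{Y-X}{X}
\]
is at most $n^{2/3}$ in absolute value. All four claims follow from Chebyshev's inequality. For the second, $|U|^2$ is within $2\alpha$ of $2\alpha i$. For the third, $Z$ is rotationally invariant and independent of $X$ given $\tau$, with $|Z|^2\le4n$. For the fourth, $(X,Y)$ is within total variation distance $\kappa$ of $(X,X+G)$.

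Since $|Y-X-U-Z|\le2\delta\sqrt n$, these estimates give $\ip U{\bar x}=O(n^{2/3})$. It follows that
\[
|w|^2/n=\sigma^2+\alpha+O(n^{-1/3}),\qquad
\frac{|U^\perp|^2}{|U|^2}=1-\frac{\ip Uw^2}{|U|^2|w|^2}=\gamma^2+O(n^{-1/3}).
\]
Both tests are then passed, because $n^{-1/3}=o(\zeta)$. With \eqref{eq:cap} for the independent switch, the total probability of switching is $O(n^{-1/3})$.

\emph{Rate.} By \eqref{eq:rare}, repair and refinement contribute $O(n^{2/3}\log n)$ to $H(M|K)$. The final mode is $\tau$ and the seed is $k$ with probability at most $q_\tau/N$, and the message then takes at most $\nu_{\tau,k}$ values. Concavity and \eqref{eq:count} give
\[
H(M|K)\le\sum_\tau q_\tau\log\big(1+16n^2\lambda_\tau\vol(\mathcal B)\big)+o(n).
\]
Use \eqref{eq:lambda} and $\log\vol(\mathcal B)\le\frac n2\log(2\pi e(\sigma^2+\alpha))+o(n)$ to obtain
\begin{align*}
\tfrac1nH(M|K)&\le\tfrac12\log\frac{\sigma^2}{A(\alpha)}+\Big(\tfrac12\log\tfrac1\beta+\rho_*t_\sigma-R\Big)_++o(1)\\
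&=\log\sigma+\max\Big\{\tfrac12\log\frac1{A(\alpha)},\,-\log t_\sigma+\rho_*t_\sigma-R\Big\}+o(1).
\end{align*}
The maximum is at most $\Delta_\sigma$, and $\log\sigma+\Delta_\sigma=\frac1nI(X;X+G)+\Delta$.
\end{proof}

\section{Other simulators}\label{sec:converse}
We now show that no simulator has a better exponent. Given the seed and the message, $X$ and $Y$ are independent. Following the maximal cross-entropy method of \cite{yutan,yu}, we couple them differently so that they move apart. For an exact simulator any coupling may be used. For an approximate one, the coupling must also avoid the rare set on which the simulated density is too large. The next proposition provides a coupling whose likelihood ratio we can control.

\begin{proposition}\label{prop:coupling}
Let $f,\tilde f$ be densities on $\R^n$ with finite second moments and finite differential entropies. There are measurable maps $T,\tilde T$ that send $\varphi$ to $f$ and $\tilde f$, respectively, with the following property. If $(G_k,\tilde G_k)$, $k\le n$, are independent pairs of jointly Gaussian standard normal variables with correlation $s\in[0,1)$, then
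\[
\sum_{k=1}^n\Cov\big(T_k(G),\tilde T_k(\tilde G)\big)\ge\frac{ns}{2\pi e}\,e^{(h(f)+h(\tilde f))/n}.
\]
\end{proposition}

The proof, in the Appendix, uses Knothe--Rosenblatt maps in opposite coordinate orders. This is a discrete analogue of the time reversal of Courtade, Fathi and Mikulincer \cite{cfm}. The limit $s\to1$ is a form of Fathi's inequality \cite{fathi}, on which \cite{yu} relies, and related information-constrained and Santal\'o-type inequalities appear in \cite{bai,nakamura,cw}. We need the explicit form of the coupling, and make no claim of priority for the covariance bound.

\begin{proposition}\label{prop:converse}
Consider simulators with rates $(\Delta,R)$ on the source $X\sim\mathcal N(0,\sigma^2I_n)$, where $\Delta>0$. Let $\bar\varepsilon_n=\D(P_{X,Y}\|P_{X,X+G})$. Suppose that, along an infinite set of dimensions, one of the following holds:
\begin{enumerate}
\item[(i)] $s=0$ and $\bar\varepsilon_n=o(n)$;
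\item[(ii)] $0<s<1$ and $\bar\varepsilon_n\le e^{-nE}$ for a constant $E>-\frac12\log(1-s^2)$.
\end{enumerate}
Then $\Delta_\sigma+R\ge-\log t_\sigma+st_\sigma$.
\end{proposition}

\begin{proof}
All limits are along the given dimensions. Let $W=(K,M)$ have mass function $\mu$, so that $H(W)=O(n)$. Let $f_w$ and $\tilde f_w$ be the densities of $X$ and $Y$ given $W=w$. The simulated and target joint densities are
\[
p(x,y)=\sum_w\mu(w)f_w(x)\tilde f_w(y),\qquad p_*(x,y)=\varphi_{\sigma^2}(x)\varphi(y-x).
\]

\emph{Step 1: moments and entropies.} We use the variational inequality $\E_pu\le\bar\varepsilon_n+\log\E_{p_*}e^u$. Apply it to $u=\theta|Y|^2$ and $u=\theta\ip XY$, divide by $n$, let $n\to\infty$, and then let $\theta\to0$ from both sides. This gives
\begin{equation}\label{eq:moments}
\E|Y|^2=n(\sigma^2+1)+o(n),\qquad\E\ip XY=n\sigma^2+o(n),\qquad\E|Y-X|^2=n+o(n).
\end{equation}
Since $Y$ has finite second moment and finite divergence from a Gaussian, $h(Y)$ is finite. As $H(W)<\infty$, the conditional differential entropies below are finite too. Put
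\[
A_n=\frac{e^{2h(X|W)/n}}{2\pi e},\qquad B_n=\frac{e^{2h(Y|W)/n}}{2\pi e},\qquad
v_n=\sqrt{A_nB_n},\qquad v(w)=\frac{e^{(h(f_w)+h(\tilde f_w))/n}}{2\pi e}.
\]
Then $\log v_n=\E\log v(W)$. The Gaussian maximum-entropy bound gives $\E v(W)\le(\E|X|^2+\E|Y|^2)/(2n)=O(1)$. It also gives
\[
\E|\E[X|W]|^2\le n(\sigma^2-A_n),\qquad\E|\E[Y|W]|^2\le\E|Y|^2-nB_n.
\]
By conditional independence, $\E\ip XY=\E\ip{\E[X|W]}{\E[Y|W]}$. So $A_n\le\sigma^2$, $B_n$ is bounded, and Cauchy--Schwarz yields
\begin{equation}\label{eq:C1}
(\sigma^2-A_n)(\sigma^2+1-B_n)\ge\sigma^4-o(1).
\end{equation}
Since $K$ is independent of $X$,
\begin{equation}\label{eq:C2}
H(M|K)\ge I(X;W)=\tfrac n2\log(\sigma^2/A_n).
\end{equation}

\emph{Step 2: change of measure.} Let $\mathcal G$ be the event $\mu(W)\ge e^{-n^2}$. By Markov's inequality, $\theta_n=\PP(\mathcal G^c)=O(1/n)$. Jensen's inequality on $\mathcal G$ and on its complement gives
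\[
v_n\le\left(\frac{\E[v(W)1_{\mathcal G}]}{1-\theta_n}\right)^{1-\theta_n}\left(\frac{\E v(W)}{\theta_n}\right)^{\theta_n}\le\E[v(W)1_{\mathcal G}]+o(1),
\]
where the second factor is read as $1$ if $\theta_n=0$.

Define a new law $\QQ$ for $(W,X,Y)$, with $W\sim\mu$. On $\mathcal G$, couple the conditional laws of $X$ and $-Y$ given $W$ by Proposition~\ref{prop:coupling} with correlation $s$. On $\mathcal G^c$, keep them independent. The laws of $(W,X)$ and of $(W,Y)$ are unchanged. By the proposition and \eqref{eq:moments},
\[
\E_\QQ|Y-X|^2\ge\E|Y-X|^2+2ns\E[v(W)1_{\mathcal G}]\ge n(1+2sv_n)-o(n).
\]
Let $\Psi=\log\big(\mu(W)f_W(X)\tilde f_W(Y)/p_*(X,Y)\big)$. Expanding the logarithm gives
\begin{align}
\E_\QQ\Psi&=-H(W)-n\log(2\pi ev_n)+\tfrac n2\log(2\pi e\sigma^2)+\tfrac n2\log(2\pi)+\tfrac12\E_\QQ|Y-X|^2\nonumber\\
&\ge-H(W)+n(\log\sigma-\log v_n+sv_n)-o(n).\label{eq:psi}
\end{align}

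\emph{Step 3: $\E_\QQ\Psi\le o(n)$.} We always have $\Psi\le\log(p/p_*)(X,Y)$. In case (i), $\QQ=\PP$, so $\E_\QQ\Psi\le\bar\varepsilon_n=o(n)$.

In case (ii), let $\Omega=\{p(X,Y)>e^2p_*(X,Y)\}$. The function $u\log u-u+1$ is nonnegative, and is at least $u$ for $u\ge e^2$. Hence $\PP(\Omega)\le\bar\varepsilon_n$. On $\mathcal G$, the conditional laws of $(X,Y)$ under $\QQ$ and $\PP$ are images, under the same map, of Gaussian pairs with correlations $s$ and $0$. Under correlation $s$, the log-likelihood ratio $\mathcal L$ of these Gaussian laws is a sum of $n$ i.i.d.\ terms. Each has mean $-\frac12\log(1-s^2)$ and a finite moment generating function near zero. Choose $E'$ strictly between this mean and $E$. The Chernoff bound gives, for some $c>0$ and large $n$,
\begin{equation}\label{eq:change}
\QQ(\Omega\cap\mathcal G)\le e^{nE'}\PP(\Omega)+\Pr\nolimits_s\{\mathcal L>nE'\}\le e^{-cn}.
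\end{equation}

We bound $\Psi$ on three events. On $\mathcal G^c$ the two laws agree, so this event contributes at most $\E(\log(p/p_*))_+\le\bar\varepsilon_n+1$. On $\mathcal G\setminus\Omega$ we have $\Psi\le2$. On $\mathcal G\cap\Omega$ we use $\mu(W)f_W\le\varphi_{\sigma^2}$ and $\tilde f_W\le e^{n^2}p_Y$ to get
\[
\Psi\le n^2+\Big(\log\frac{p_Y(Y)}{\varphi_{\sigma^2+1}(Y)}\Big)_++|X|^2+|Y|^2.
\]
The marginals are the same under both laws, so this event contributes at most
\[
3n^2e^{-cn}+\bar\varepsilon_n+1+\E(|X|^2-n^2)_++\E(|Y|^2-n^2)_+.
\]
With $\theta=1/(4\sigma^2+4)$, the variational inequality gives
\[
\theta\E(|Y|^2-n^2)_+\le\bar\varepsilon_n+\log(1+2^{n/2}e^{-\theta n^2})=o(1),
\]
and the same bound holds for $X$. Thus $\E_\QQ\Psi\le O(1)$.

\emph{Step 4: the limit.} The rate constraints give $H(M|K)\le n(\log\sigma+\Delta_\sigma)+o(n)$ and $H(W)\le n(\log\sigma+\Delta_\sigma+R)+o(n)$. By \eqref{eq:psi} and Step 3,
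\[
\Delta_\sigma+R\ge-\log v_n+sv_n-o(1).
\]
In particular, $v_n$ is bounded away from zero. Pass to a subsequence with $A_n\to A_\infty>0$ and $B_n\to B_\infty>0$. By \eqref{eq:C1}, $A_\infty<\sigma^2$, so $A_\infty=A(\alpha)$ for some $\alpha>0$. Then \eqref{eq:C1} reads $B_\infty\le1-\alpha$, and \eqref{eq:C2} gives $A(\alpha)\ge e^{-2\Delta_\sigma}$. Hence $\lim v_n\le t_\sigma$. The claim follows because $-\log v+sv$ decreases on $(0,1]$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:gauss}]
Note that $\bar\varepsilon_n\le\varepsilon_n$. In the setting of Theorem~\ref{thm:gauss}, the conclusion of Proposition~\ref{prop:converse} is $\rho\ge s$. If (a) failed, case (i) would give $\rho\ge0$. If the lower bound in (b) failed, there would be $E>-\frac12\log(1-\rho^2)$ with $\bar\varepsilon_n\le e^{-nE}$ infinitely often. Case (ii) would then apply with some $s>\rho$. Both are contradictions.

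For Theorem~\ref{thm:main}, a failure gives the same value of $s$ for every $\sigma$, since $\varepsilon_n$ does not depend on the source. From $A(\alpha)\le\alpha$ and $\Delta_\sigma\to\Delta$ we get $\limsup_{\sigma\to\infty}t_\sigma\le t$. Letting $\sigma\to\infty$ yields $\Delta+R\ge-\log t+st$, which is again $\rho\ge s$.
\end{proof}

\section{Conclusion}
We found the optimal exponent of the KL divergence in variable-length Gaussian channel simulation, as a function of a positive excess rate and the rate of common randomness. The result covers simulators that serve all sources of finite second moment, and simulators designed for one white Gaussian source. The exponent is that of a spherical cap, and the divergence becomes zero when the cap is empty.

Our constructions are asymptotic, and the constant in the linear-time corollary is far too large for practical use. We do not know whether the exponent for $0<\rho<1$ can be attained in polynomial time. We also leave open the best divergence per dimension when $\rho<0$.

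\appendix
This appendix proves the coupling inequality and the bound on the running time.

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
We begin in one dimension. Let $\Phi_r$ and $\psi_r$ be the distribution function and density of a standard normal pair with correlation $r$, so that $\partial_r\Phi_r=\psi_r$. Let $u,v$ be nondecreasing and square integrable under $\psi$, with $\log u'$ and $\log v'$ integrable. Hoeffding's covariance identity gives
\begin{align}
\Cov\big(u(G_1),v(\tilde G_1)\big)&=\iint(\Phi_s-\Phi_0)(a,b)\,du(a)\,dv(b)\nonumber\\
&\ge\int_0^s\!\iint u'(a)v'(b)\,\psi_r(a,b)\,da\,db\,dr\nonumber\\
&\ge s\exp\big(\E\log u'(G_1)+\E\log v'(G_1)\big).\label{eq:oned}
\end{align}
The first inequality drops the singular parts of $du$ and $dv$. The second is Jensen's inequality, since both marginals of $\psi_r$ are standard normal.

Define $T$ successively for $k=1,\dots,n$. Let $f_k(\cdot|x_{<k})$ be the conditional densities of $f$. The coordinate $T_k(G)$ is the quantile of $f_k(\cdot|T_{<k}(G))$ at level $\int_{-\infty}^{G_k}\psi$. Then $T(G)\sim f$, and $T_k$ depends only on $G_1,\dots,G_k$ and is increasing in $G_k$. Differentiating the quantile identity gives, almost surely,
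\[
\partial_kT_k(G)=\frac{\psi(G_k)}{f_k(T_k(G)|T_{<k}(G))}.
\]
The chain rule applies because $T_k$ is monotone and its conditional law is absolutely continuous. The negative part of each $\log f_k$ is integrable under $f$ by the second moment assumption. The sum $\sum_k\log f_k=\log f$ is integrable, so each term is. Hence
\begin{equation}\label{eq:jac}
\sum_k\E\log\partial_kT_k(G)=h(f)-\tfrac n2\log(2\pi e).
\end{equation}
Define $\tilde T$ in the same way for $\tilde f$, but in the order $k=n,\dots,1$. Then $\tilde T_k$ depends only on $\tilde G_k,\dots,\tilde G_n$, and the analogue of \eqref{eq:jac} holds.

Fix $k$. The vectors $G_{<k}$, $\tilde G_{>k}$ and $(G_k,\tilde G_k)$ are mutually independent. Condition on the first two. The conditional mean of $T_k(G)$ is a function of $G_{<k}$, and that of $\tilde T_k(\tilde G)$ is a function of $\tilde G_{>k}$, so these means are uncorrelated. The covariance therefore equals the expected conditional covariance. By \eqref{eq:oned} and Jensen's inequality,
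\[
\Cov\big(T_k(G),\tilde T_k(\tilde G)\big)\ge s\exp\big(\E\log\partial_kT_k(G)+\E\log\partial_k\tilde T_k(\tilde G)\big).
\]
Sum over $k$, apply the arithmetic--geometric mean inequality, and use \eqref{eq:jac} for both maps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By continuity, $\rho(\Delta',R)\ge1$ for some $0<\Delta'<\Delta$. Our construction therefore gives an exact simulator in some fixed dimension $m$, with seed entropy at most $mR$ and excess at most $m\Delta$ on every source of finite second moment. Pad the input with zeros to a multiple of $m$, which does not change $I(X;X+G)$. Run independent copies of the simulator on the blocks $X^{(b)}$, and discard the padded outputs at the end. The result is exact.

\emph{Rate.} Let $W^{<b}$ collect the seeds and messages of the blocks before $b$. The seed $K^{(b)}$ is independent of $(X,W^{<b})$, and so is the standard normal vector $Y^{(b)}-X^{(b)}$. Applying the excess bound to the conditional laws of $X^{(b)}$ gives
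\[
H(M^{(b)}|K^{(b)},W^{<b})\le h(Y^{(b)}|W^{<b})-\tfrac m2\log(2\pi e)+m\Delta.
\]
The earlier outputs $Y^{<b}$ are generated from $W^{<b}$ with private randomness, so $h(Y^{(b)}|W^{<b})\le h(Y^{(b)}|Y^{<b})$. Summing over $b$ gives $H(M|K)\le I(X;X+G)+\lceil n/m\rceil m\Delta$.

\emph{Time.} We show that a block takes bounded expected time, with $\delta=m^{-4}$. A quantizing mode scans a fixed table, and samples $b_j$ by rejection from $\varphi_\beta$ with acceptance probability $p_j$.

For repair, periodicity and bounded support allow the values of $S$ to be stored in a finite table. The function $g$ is a product of minima of two Gaussian densities. Since $(g-S)_+(x,y)\le\varphi(y-\bar x)$, rejection from $\mathcal N(\bar x,I_m)$ succeeds with probability $q_0$.

For refinement, a level can be drawn as the least $l\ge0$ with $|G_1|\ge\delta2^{-l-1}$, and it has finite mean. Conditioning on a nonzero level vector takes a fixed expected number of trials. Let $c$ be an endpoint of $J_l(x)$. At level zero the decoder uses rejection from $\mathcal N(c,1)$, with acceptance probability $m_0$. For $l\ge1$, the mean value theorem gives
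\[
0\le(g_l-g_{l-1})(x,y)\le C\delta2^{-l}e^{-(y-c)^2/4},
\]
while $m_l-m_{l-1}\ge\psi(1)\delta2^{-l}$. Rejection from $\mathcal N(c,2)$ therefore has acceptance probability bounded below uniformly in $l$ and $x$.
\end{proof}

\end{document}
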